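# Bounded Regret and Its Optimal Size in Spread Betting Markets with Informed Bettors

Claude

*Autonomous unpublished manuscript*

We consider the spread betting market of Birge, Feng, Keskin and Schultz (2021). A market maker learns which of two spread lines is correct from anonymous bets, some of which come from an informed bettor who may bluff. The inertial policy of those authors has regret $O(\log T)$ over $T$ bets, and they conjecture that no policy has bounded regret. We disprove the conjecture: for every commission rate $c\in(0,1)$, a simple deterministic policy has regret below $6/c$ at all horizons. We then determine the least achievable regret up to an additive constant. It equals $K/c+\frac14\log(1/c)+O(1)$, where $K$ is an explicit functional of the event outcome distributions. Finally, we show that logarithmic regret is attainable with no parametric knowledge of the outcome distribution.

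Key words: sequential learning, market making, market manipulation, spread betting market, bounded regret, minimax regret

---

## 1. Introduction

### 1.1. Background and Overview

In a spread betting market, a market maker ("she") posts a line, and bettors wager on whether the outcome of an event will fall above or below it. The bets tell her how to correct the line. They also allow a well-informed bettor ("he") to move the line the wrong way and then bet against it.

Birge et al. (2021) model this conflict with two candidate outcome distributions and an informed bettor who may place any number of anonymous bets. They show that Bayesian policies suffer linear regret when the commission is small. Their main result (their Theorem 4) is that an *inertial policy* has regret $O(\log T)$. They also show that regret is unbounded throughout a broad class of inertial policies (their Theorem 7). They conjecture that the same holds for every policy, and they leave the best achievable regret as an open question. (Theorem numbers refer to their version of April 14, 2020.) We know of no later improvement in this model.

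We answer three questions:

1. Can the market maker keep her regret bounded in the number of bets?
2. If so, what is the smallest possible bound?
3. What can she achieve without a list of two candidate distributions?

### 1.2. Summary of Results and Main Contributions

We first study a *tempered Bayesian policy*, which treats each bet as informative only with a probability proportional to the commission. Its regret is at most $(8\log2)/c$ for every horizon and every problem instance, and its line converges exponentially fast almost surely (Theorem 1). The guarantee holds against any informed bettor who does not lose money in expectation, and also when he is absent.

Our main result identifies the optimal regret $R^*(c)$ against a best-responding informed bettor:
$$R^*(c)=\frac Kc+\frac14\log\frac1c+O(1),\qquad\text{uniformly in }c\in(0,1). \tag{1.1}$$
The constant $K$ is given in (2.5). A deterministic policy attains (1.1) (Theorem 2), and no policy does better, even with randomization (Theorem 3). The first term is what the informed bettor can earn by bluffing. The second is the value of his option to wait while others bet, and its coefficient does not depend on the outcome distributions.

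Lastly, bounded regret extends to any countable family of distributions. Moreover, a single policy has $O(\log T)$ regret for every continuous distribution that has a positive derivative at a quotable median, provided the informed bettor's expected profit is nonnegative (Theorem 4).

### 1.3. Literature Review

Besides the model of Birge et al. (2021), we draw on three streams of work.

**Online learning.** The tempered update is the Prod update of Cesa-Bianchi et al. (2007), in the excess-loss form of Gaillard et al. (2014). The latter authors deduce constant regret for i.i.d. losses from the same second-order inequality. Our observation is that the commission absorbs the second-order term for strategic bets. Choosing a forecast at which a mixture of tests cannot gain is the defensive forecasting idea of Vovk et al. (2005). Cesari and Colomboni (2024) study a brokerage problem with the loss that myopic bettors generate here. They obtain $O(\log^2T)$ regret uniformly over Lipschitz distributions from threshold feedback, with no strategic trader.

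**Insider trading and repeated games.** Updating beliefs as though only a fraction of trades were informative goes back to Glosten and Milgrom (1985). Touzo et al. (2021) bound informed gains in that model by an entropy. Our lower bound uses the belief splitting of Aumann and Maschler (1995). Its leading term is close in spirit to Domansky (2007), whose insider earns a bounded amount by making the posterior follow a random walk. The logarithmic term requires a further move, in which one type of bettor waits while the other bets.

**Prediction markets.** Our potentials are proper scoring rules in the integral form of Schervish (1989), used as in market scoring rules (Hanson 2003, Chen and Vaughan 2010). Frongillo and Waggoner (2018) use transaction fees to offset arbitrage losses in private prediction markets. Here the task is to find the best scoring rule for a given fee when a strategic bettor can hide among myopic ones.

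## 2. Problem Formulation

### 2.1. Universal Notations

Logarithms are natural. Unless stated otherwise, the constants $C,C_1,C_2$, the constants implied by $O(\cdot)$, and the threshold implied by "sufficiently small $c$" depend only on the inputs $(\mathcal S,m_0,m_1,F_\epsilon)$ below. They never depend on $c$ or $T$. The value of $C$ may change from line to line.

### 2.2. Spread Betting Market

**Organization of the market.** Under hypothesis $H_i$, $i\in\{0,1\}$, the event outcome is $X=m_i+\epsilon$ and has c.d.f. $F_i$. In period $t$, the market maker's policy $\pi$ maps the past lines and bets to a line $s_t\in\mathcal S=[s_L,s_H]$, where $s_L<m_0<m_1<s_H$. One bet $d_t\in\{-1,+1\}$ follows. The bettor eventually gains $1-c$ if $(X-s_t)d_t>0$ and loses $1$ otherwise. The market maker commits to $\pi$ and knows neither $i$ nor the horizon. We write $\mathfrak d_t=|s_t-m_i|$.

**Bettors.** The type-$i$ informed bettor knows $i$ and $\pi$. After seeing $s_t$, he uses a possibly randomized and history-dependent strategy $\xi$ to choose $a_t\in\{-1,0,+1\}$. If $a_t\ne0$, then $d_t=a_t$. If he waits ($a_t=0$), a myopic bettor draws an independent signal from $F_i$ and bets on the side of $s_t$ where it falls. The market maker does not observe who placed the bet.

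**Edges.** Define
$$g_i(s)=1-2F_i(s),\qquad \kappa=\frac{c}{2-c}\in(0,1).$$
Under $H_i$, a myopic bet at line $s$ has mean $g_i(s)$. A bet $d$ earns its bettor $(1-\frac c2)(g_i(s)d-\kappa)$ in expectation.

### 2.3. Market Maker's Decision Problem

Let $V_i^{\pi,\xi}(T)$ be the informed bettor's expected profit over $T$ periods. The regret $\Delta_i^{\pi,\xi}(T)$ is the clairvoyant profit $cT/2$ minus the market maker's expected profit. A bar denotes division by $1-c/2$, and we drop indices when they are clear. Thus
$$\bar V(T)=\mathbb E\sum_{t\le T}\mathbb I\{a_t\neq0\}\,(g_i(s_t)d_t-\kappa),\qquad \bar\Delta(T)=\mathbb E\sum_{t\le T}g_i(s_t)d_t. \tag{2.1}$$
It follows that
$$\bar\Delta(T)=\bar V(T)+L(T),\qquad L(T):=\mathbb E\sum_{t\le T}\big[\kappa\,\mathbb I\{a_t\ne0\}+g_i(s_t)^2\,\mathbb I\{a_t=0\}\big]. \tag{2.2}$$
The function $L$ is nonnegative and nondecreasing.

As in Birge et al. (2021), a *best response* maximizes $\liminf_TV(T)$ if the supremum of this quantity is finite, and maximizes $\liminf_TV(T)/T$ otherwise. We set
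$$R(\pi)=\sup\big\{\Delta_i^{\pi,\xi}(T):\ i\in\{0,1\},\ T\ge1,\ \xi\text{ a best response of type }i\big\},\qquad R^*(c)=\inf_\pi R(\pi). \tag{2.3}$$
The infimum runs over the policies to which both types have a best response.

We call $\xi$ *non-losing* if $\limsup_TV(T)\ge0$. Never betting is non-losing, so results about such strategies cover the market without an informed bettor.

### 2.4. Assumptions and Discussions

Until Section 5, we keep the assumption of Birge et al. (2021).

**ASSUMPTION 1.** *The noise c.d.f. $F_\epsilon$ has a continuously differentiable density that is symmetric about zero and positive at every $x$ with $|x|\le\max\{s_H-m_0,\,m_1-s_L\}$.*

For a belief $b\in[0,1]$ in $H_1$, let $G(b,s)=bg_1(s)+(1-b)g_0(s)$. The *fair line* $\sigma(b)$ is the root of $G(b,\cdot)$ in $\mathcal S$. With $D(b)=g_1(\sigma(b))-g_0(\sigma(b))$, we have
$$g_1(\sigma(b))=(1-b)D(b),\qquad g_0(\sigma(b))=-bD(b). \tag{2.4}$$
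Appendix A shows that $\sigma$ and $D$ are well defined and Lipschitz, that $D(b)=D(1-b)$, and that $D_0\le D\le2$ for some $D_0>0$. The constant in (1.1) is
$$K=\int_0^{1/2}b\,D(b)^2\,db. \tag{2.5}$$

## 3. Success of a Tempered Bayesian Policy

The *tempered Bayesian policy* $\pi_{TB}$ starts from $b_1=\frac12$ and uses
$$s_t=\sigma(b_t),\qquad b_{t+1}=b_t\big(1+\eta\,g_1(s_t)d_t\big),\qquad \eta=\kappa/2. \tag{3.1}$$
Since the line is fair, $1-b_{t+1}=(1-b_t)(1+\eta\,g_0(s_t)d_t)$. Hence (3.1) is Bayes' rule for a market in which each bet is myopic with probability $\eta$ and a coin flip otherwise.

### 3.1. Performance of the Tempered Bayesian Policy

**THEOREM 1.** *For every $c\in(0,1)$ and $i\in\{0,1\}$, the policy $\pi_{TB}$ satisfies the following.*

*(T1:1) (best responses) Best responses exist, and all of them are non-losing.*

*(T1:2) (exponential convergence) Under every non-losing strategy, almost surely, the informed bettor bets finitely often and $\limsup_tt^{-1}\log\mathfrak d_t<0$.*

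*(T1:3) (bounded regret) Under every non-losing strategy, $\Delta(T)\le(8\log2)/c$ for all $T$.*

Thus the conjecture of Birge et al. (2021) fails in every problem instance. This is consistent with their Theorems 1 and 7, since $\pi_{TB}$ belongs to neither policy class treated there. The proof is in Appendix B.

### 3.2. On the Market Maker's Regret (Theorem 1)

Moving the line creates a small loss in each period. By (2.2), the market maker can afford this loss if it is a fraction of both $\kappa$ and $g_i^2$, whoever places the bet.

**DEFINITION 1.** Let $\lambda\in(0,1)$. A *$\lambda$-certificate* for a deterministic policy under $H_i$ is a nonnegative function of the public history, with value $W_t$ before bet $t$, such that along every sequence of bets
$$g_i(s_t)d_t+W_{t+1}-W_t\le\lambda\min\{\kappa,\,g_i(s_t)^2\}. \tag{3.2}$$
It is *vanishing* if for each $\varepsilon>0$ there is $\delta>0$ such that $|g_i(s_t)|\le\delta$ implies $W_t\le\varepsilon$.

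**PROPOSITION 1.** *Suppose that a policy has a $\lambda$-certificate under $H_i$.*

*(P1:1) For every strategy and every $T$, $\ \bar V(T)+(1-\lambda)L(T)+\mathbb EW_{T+1}\le W_1$.*

*(P1:2) For every non-losing strategy, both $L(\infty)$ and $\sup_T\bar\Delta(T)$ are at most $W_1/(1-\lambda)$.*

*(P1:3) If the certificate is vanishing, then $\lim_T\bar V(T)\in[-\infty,W_1]$ exists for every strategy, and some strategy maximizes this limit. In particular, best responses exist and are non-losing.*

For $\pi_{TB}$ under $H_1$, take $W_t=-\eta^{-1}\log b_t$. Since $\log(1+u)\ge u-u^2$ for $u\ge-\frac12$,
$$g_1d_t+W_{t+1}-W_t=g_1d_t-\eta^{-1}\log(1+\eta g_1d_t)\le\eta g_1^2\le\tfrac12\min\{\kappa,g_1^2\}, \tag{3.3}$$
where $g_1=g_1(s_t)$. So $W$ is a $\frac12$-certificate with $W_1=(2\log2)/\kappa$.

## 4. Attaining the Optimal Regret with a Screening Policy

Two changes are needed to reach (1.1). We first choose a certificate for which (3.2) is nearly an equality. We then induce the informed bettor to reveal his information at once, which keeps $L(\infty)$ bounded as $c\to0$. Throughout Section 4.1, $c$ is sufficiently small.

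### 4.1. Preliminaries

**Definition of the drift policy.** Fix $\lambda\in[\frac12,1)$. With $q=b(1-b)$, let
$$\psi(b)=2\lambda\min\Big\{\frac{(1-A\kappa)\,\kappa}{D(b)^2},\ \ (1-A\sqrt\kappa)\,q\Big(q+\frac\kappa4\Big)\Big\}, \tag{4.1}$$
where $A$ is a constant chosen in Appendix C. Let $p$ solve $p'=\psi(p)$ with $p(0)=\frac12$. The function $\psi$ is Lipschitz, symmetric about $\frac12$, positive on $(0,1)$, and zero at both endpoints. Therefore $p$ increases from $\mathbb R$ onto $(0,1)$, and $p(-y)=1-p(y)$.

The *drift policy* with parameter $\lambda$ has a real state $Y_t$ and uses
$$b_t=p(Y_t),\qquad s_t=\sigma(b_t),\qquad Y_{t+1}=Y_t+D(b_t)d_t+e_0(b_t)-e_1(b_t), \tag{4.2}$$
where $e_i(b)=\lambda\min\{\kappa,\,g_i(\sigma(b))^2\}$. The state is a weighted count of the bets plus a small drift toward the hypothesis currently favored.

**Potentials.** Let
$$U_1(y)=\int_y^\infty(1-p(u))\,du,\qquad U_0(y)=U_1(-y)=y+U_1(y). \tag{4.3}$$
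The next two lemmas are proved in Appendix C. Their constants do not depend on $\lambda$.

**LEMMA 1.** *(one-stage analysis) Under the drift policy, for both $i$ and from any initial state,*
$$-\kappa\le g_i(s_t)d_t+U_i(Y_{t+1})-U_i(Y_t)\le e_i(b_t).$$
*Moreover, $U_i(Y_t)$ is a vanishing $\lambda$-certificate under $H_i$.*

**LEMMA 2.** *(size of the potentials) We have $U_1(0)\le\lambda^{-1}\big[\frac K{2\kappa}+\frac14\log\frac1\kappa+C\big]$. There is also a constant $C_1>0$ such that $U_1(y)\le C_1$ for all $y\ge y^*:=C_1/\kappa$.*

**Definition of the screening policy.** Set
$$n=\lceil2y^*/D_0\rceil,\qquad C_2=2C_1/D_0+1,\qquad M=\lceil4(C_1+2C_2+1)/D_0\rceil .$$
Then $n\kappa\le C_2$, and $M$ does not depend on $c$. The *screening policy* $\pi_S$ has three stages.

1. Run the drift policy with $\lambda=1-\kappa$ from state $0$ for $n$ periods. If these $n$ bets do not all have the same sign, continue this drift policy forever.
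2. If they all have the sign $d$, quote $(m_0+m_1)/2$ for the next $M$ periods, whatever the bets.
3. Then run the drift policy with $\lambda=\frac12$ from state $d\,y^*$ forever.

### 4.2. Performance of the Screening Policy

**THEOREM 2.** *For all sufficiently small $c$ and both $i$, the policy $\pi_S$ satisfies the following.*

*(T2:1) (immediate revelation) Best responses exist. Under each of them, the type-$i$ informed bettor places the first $n$ bets, all equal to $2i-1$.*

*(T2:2) (optimal regret) $R(\pi_S)\le\frac Kc+\frac14\log\frac1c+C$.*

*(T2:3) (other strategies) Under every non-losing strategy, $\sup_T\Delta(T)<\infty$ and $\mathfrak d_t\to0$ almost surely.*

**THEOREM 3.** *For every $c\in(0,1)$ and every policy $\pi$, even one that randomizes its lines, the following hold.*

*(T3:1) (informed bettor's profit) For some $i$, the type-$i$ informed bettor has a strategy that stops betting by a deterministic time and earns at least $\frac Kc+\frac14\log\frac1c-C$ in expectation.*

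*(T3:2) (lower bound on regret) If both types have best responses, then $R(\pi)\ge\frac Kc+\frac14\log\frac1c-C$.*

The proofs are in Appendices D and E. Using Theorem 1 for the upper bound when $c$ is bounded away from zero, we obtain our main result.

**COROLLARY 1.** *For all $c\in(0,1)$, $\ \big|R^*(c)-\frac Kc-\frac14\log\frac1c\big|\le C$.*

### 4.3. Discussion on the Optimal Regret (Theorems 2 and 3)

The two terms of (1.1) have the following informal explanation. Consider an observer who knows the informed bettor's strategy and holds belief $b$. Let $x=\min\{b,1-b\}$.

When $x\gg\sqrt\kappa$, the informed bettor places every bet and randomizes so that $b$ moves by $\pm2\kappa/D$. Each bet earns him $\kappa$ on average. There are about $K/(2\kappa^2)$ such bets, which gives the first term.

When $\kappa\ll x\ll\sqrt\kappa$, the type that the observer favors does better by waiting, because myopic bettors then move the line at no cost to him. This region contributes $\int_\kappa^{\sqrt\kappa}\frac{dx}{2x}=\frac14\log\frac1\kappa$.

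The two branches of (4.1) guard against these two behaviors. Stage 2 of $\pi_S$ pays a constant reward for an unbroken run of bets. The reward is large enough to attract the matching type and too small to compensate the other.

## 5. Generalized Analysis of Tempered Policies

We now drop Assumption 1. Let the outcome have any continuous c.d.f. $F$ with a median in $\mathcal S$. Equations (2.1) and (2.2) remain valid with $g=1-2F$ in place of $g_i$.

**THEOREM 4.** *Let $c\in(0,1)$.*

*(T4:1) (countably many hypotheses) Given countably many such distributions $F_j$ and positive weights $\mu_j$ summing to one, there is a deterministic policy with $\sup_T\Delta(T)\le\frac8c\log\frac1{\mu_j}$ under every $F_j$ and every non-losing strategy.*

*(T4:2) (unknown distribution) There is a deterministic policy, depending only on $c$ and $\mathcal S$, with the following property. If $F$ is continuous and has a positive derivative at its median $m\in\mathcal S$, then for every strategy and every $T$,*
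$$\Delta(T)+V(T)\le\frac{64}c\log T+C_F,$$
*where $C_F$ depends only on $F$, $c$ and $\mathcal S$. In particular, the right-hand side bounds the regret whenever $V(T)\ge0$.*

The proof is in Appendix F. The policy in (T4:2) is a countable mixture, and we make no claim about its computational cost.

Logarithmic growth is unavoidable for a continuum of medians. Take $F=\mathrm{Normal}(m,1)$, a prior for $m$ on $\mathcal S$ with finite Fisher information, and no informed bettor. Even if the market maker saw the myopic signals, the van Trees inequality (Gill and Levit 1995) would give $\mathbb E(s_t-m)^2\ge1/(t-1+I)$, where $I$ is the prior's Fisher information. By (2.2), her average regret is then at least of order $\log T$.

## 6. Concluding Remarks

With two hypotheses, a positive commission suffices for bounded regret, and the cost of facing an informed bettor is $K/c+\frac14\log(1/c)$ up to a constant. The sharp upper bound relies on his best response, while the bound $6/c$ requires only that he not lose money. We leave open the best constant against all non-losing strategies, as well as the analogue of (1.1) for three or more hypotheses.

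## Appendix A: Facts Related to the Fair Line

**LEMMA A.1.** *The fair line is unique, with $\sigma(0)=m_0$ and $\sigma(1)=m_1$. The functions $\sigma$ and $D$ are Lipschitz, $D(1-b)=D(b)$, and $0<D_0\le D\le2$. Moreover, if $|G(b,s)|\le2\kappa$, then*
$$g_1(s)=(1-b)D(b)+O(\kappa),\qquad g_0(s)=-bD(b)+O(\kappa). \tag{A.1}$$

*Proof.* By Assumption 1, both densities are at least some $\underline f>0$ on $\mathcal S$, so $\partial_sG\le-2\underline f$ there. Since $G(b,m_0)\ge0\ge G(b,m_1)$, there is a unique root. It lies in $[m_0,m_1]$ and has the stated endpoint values. We also get $|s-\sigma(b)|\le|G(b,s)|/(2\underline f)$. Together with $|\partial_bG|\le2$ and (2.4), this gives the Lipschitz properties and (A.1).

The function $g_1-g_0=2(F_0-F_1)$ is continuous and positive on $\mathcal S$, which gives the bounds on $D$. Symmetry of the noise gives $g_0(s)=-g_1(m_0+m_1-s)$. Hence $\sigma(1-b)=m_0+m_1-\sigma(b)$ and $D(1-b)=D(b)$. ∎

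Our policies respect this reflection, so in Appendices B–D we analyze them under $H_1$.

## Appendix B: On the Success of the Tempered Policy (Theorem 1)

**Proof of Proposition 1.** Condition on the past and on $a_t$, and write $g=g_i(s_t)$. If $a_t\ne0$, then (3.2) gives
$$(gd_t-\kappa)+W_{t+1}-W_t\le-(1-\lambda)\kappa .$$
If $a_t=0$, then $gd_t$ has conditional mean $g^2$, so $W_{t+1}-W_t$ has conditional mean at most $-(1-\lambda)g^2$. Summing proves (P1:1). It also shows that $Q_T(\xi):=\bar V(T)+\mathbb EW_{T+1}$ is nonincreasing in $T$.

For a non-losing strategy, (P1:1) and the monotonicity of $L$ give $L(\infty)\le W_1/(1-\lambda)$. Then $\bar\Delta(T)=\bar V(T)+L(T)\le W_1+\lambda L(T)\le W_1/(1-\lambda)$. This proves (P1:2).

For (P1:3), let $Q=\inf_TQ_T$. We claim that $\bar V(T)\to Q$. If $L(\infty)=\infty$, then (P1:1) sends both $\bar V(T)$ and $Q_T$ to $-\infty$.

Suppose instead that $L(\infty)<\infty$. Then $\mathbb E\sum_t\min\{\kappa,g_i(s_t)^2\}<\infty$. For each $\delta>0$, the number $N_\delta$ of periods with $|g_i(s_t)|>\delta$ therefore has finite mean. As the certificate is vanishing, $W_t\to0$ almost surely. Choose $\delta$ corresponding to $\varepsilon=1$ in Definition 1. By (3.2), $W$ rises by at most $2$ per period, so $\sup_tW_t\le\max\{W_1,1\}+2N_\delta$. Dominated convergence gives $\mathbb EW_t\to0$, which proves the claim.

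A strategy assigns a distribution on three actions to each of countably many histories. The set of strategies is thus compact in the product topology, and each $Q_T$ is continuous on it. Hence $Q$ is upper semicontinuous and attains its maximum. This maximum is nonnegative because never betting earns zero. ∎

**Proof of Theorem 1.** The certificate in (3.3) is vanishing because $g_1(s_t)\ge D_0(1-b_t)$. So (T1:1) follows from (P1:3). By (P1:2),
$$\Delta(T)\le\Big(1-\frac c2\Big)\frac{4\log2}{\kappa}\le\frac{8\log2}{c},$$
which is (T1:3).

Since $L(\infty)<\infty$, almost surely the informed bettor bets finitely often and $b_t\to1$. The log-odds $\ell_t=\log\frac{b_t}{1-b_t}$ has the bounded increments
$$\log(1+\eta g_1(s_t)d_t)-\log(1+\eta g_0(s_t)d_t).$$
Their conditional means, given the past and $a_t$, converge almost surely to $-\frac12\log(1-\eta^2D(1)^2)>0$. By the strong law for bounded martingale differences, $\ell_t/t$ has the same limit. Finally, $\mathfrak d_t\le C(1-b_t)\le Ce^{-\ell_t}$, which proves (T1:2). ∎

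## Appendix C: Analysis of the Drift Policy (Lemmas 1 and 2)

We take $\kappa$ small enough that $A\sqrt\kappa\le\frac12$ and $\kappa\le D_0^2/4$. In the proof of Lemma 1, the constants $C$ do not depend on $A$.

**Proof of Lemma 1.** We proceed in three steps.

*Step 1: regularity of $\psi$.* We have $\psi\le C\kappa$, and the first branch of (4.1) is $C\kappa$-Lipschitz. The second branch can attain the minimum only if $q^2/2\le\kappa/D_0^2$, and hence only if
$$\min\{b,1-b\}\le C\sqrt\kappa. \tag{C.1}$$
Its derivative on that set is $O(\sqrt\kappa)$. So $\psi$ is $C\sqrt\kappa$-Lipschitz. Since $p'=\psi(p)$, the function $y\mapsto\log\psi(p(y))$ is also $C\sqrt\kappa$-Lipschitz.

*Step 2: the second-order term.* Fix a state $y$ and a bet $d$. Write $b=p(y)$, $D=D(b)$, $e_i=e_i(b)$ and $\zeta=Dd+e_0-e_1$. Then $|\zeta|\le3$ and $\zeta^2\le D^2(1+C\kappa)$. Define
$$E=\int_0^\zeta\big(p(y+u)-b\big)\,du,\qquad\text{so that}\qquad0\le E\le\frac{\zeta^2}2\sup_{|u|\le3}\psi(p(y+u)).$$
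For $|u|\le3$ we have $|p(y+u)-b|\le C\kappa$. The first branch of (4.1) and the Lipschitz property of $D$ give
$$E\le\lambda\kappa(1-A\kappa)(1+C\kappa).$$
By Step 1, $\psi(p(y+u))\le(1+C\sqrt\kappa)\psi(b)$. The second branch and $D\le2$ then give
$$E\le\lambda(D^2q^2+\kappa q)(1-A\sqrt\kappa)(1+C\sqrt\kappa).$$
Fix $A$ at least as large as the two constants $C$ in these displays. Then $E\le\lambda\min\{\kappa,\,D^2q^2+\kappa q\}$.

If $b\ge\frac12$, then $e_0=\lambda\kappa$ by (2.4), and so
$$be_1+(1-b)e_0=\lambda\min\{\kappa,\ b(1-b)^2D^2+(1-b)\kappa\}\ge\lambda\min\{\kappa,\ D^2q^2+\kappa q\}.$$
The case $b\le\frac12$ is symmetric. In both cases, $0\le E\le be_1+(1-b)e_0$.

*Step 3: conclusion.* By (4.3), $U_1(y+\zeta)-U_1(y)=-(1-b)\zeta+E$. Using (2.4),
$$g_1(\sigma(b))\,d+U_1(y+\zeta)-U_1(y)=E-(1-b)(e_0-e_1).$$
By Step 2, this lies in $[-\kappa,e_1]$.

A change of variables and the symmetry of $\psi$ give
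$$U_1(y)=\int_0^{1-p(y)}\frac{x}{\psi(x)}\,dx. \tag{C.2}$$
The integrand is bounded near $0$. So $U_1$ is finite and tends to zero with $g_1(\sigma(p(y)))\ge D_0(1-p(y))$. The certificate is therefore vanishing. ∎

**Proof of Lemma 2.** By (4.1) and (C.1), for $0<x\le\frac12$,
$$\frac{2\lambda x}{\psi(x)}\le\frac{xD(x)^2}{(1-A\kappa)\kappa}+\frac{\mathbb I\{x\le C\sqrt\kappa\}}{(1-A\sqrt\kappa)(1-x)^2(x+\kappa/4)}.$$
Over $(0,\frac12]$, the first term integrates to $K/\kappa+O(1)$. The second integrates to
$$(1+O(\sqrt\kappa))\log(1+4C/\sqrt\kappa)=\tfrac12\log\tfrac1\kappa+O(1).$$
With (C.2), this proves the first claim.

For the second claim, note that $1/\psi(x)\le C\big[\kappa^{-1}+(x(x+\kappa))^{-1}\big]$ on $(0,\frac12]$. The state $y$ with $p(y)=1-\kappa$ therefore satisfies
$$y=\int_\kappa^{1/2}\frac{dx}{\psi(x)}\le\frac C\kappa,\qquad U_1(y)=\int_0^\kappa\frac{x\,dx}{\psi(x)}\le C .$$
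Since $U_1$ is decreasing, the claim follows. ∎

## Appendix D: The Informed Bettor's Best Response to Screening (Theorem 2)

We work under $H_1$ in barred units. Let $U$ and $\tilde U$ denote the function $U_1$ for $\lambda=1-\kappa$ and $\lambda=\frac12$, respectively.

After $n+M$ periods, the market follows a drift policy from one of finitely many states. By (P1:3), each continuation problem has convergent profits and an optimal strategy. Backward induction over the first $n+M$ periods shows that best responses exist. Every best response is optimal after each history that it reaches with positive probability. The *value* of a history will mean the optimal continuation profit.

*Step 1: histories containing a negative bet.* Let $0=y_1,y_2,\dots,y_{n+1}$ be the states along the all-positive history. When $b\ge\frac12$ we have $e_0\ge e_1$, so $y_{t+1}\ge y_t+D_0$. Thus $y_{n+1}\ge2y^*$.

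By symmetry, the all-negative history ends at $-y_{n+1}$. By (4.3) and Lemma 2, for small $\kappa$ its value is at most
$$M+\tilde U(-y^*)\le M+y^*+C_1\le2y^*\le y_{n+1}\le U(-y_{n+1}).$$
A history of $n$ bets with mixed signs has value at most $U(Y_{n+1})$ by (P1:1). Now use Lemma 1 and the one-period inequalities in the proof of Proposition 1 to induct backward. Every history of at most $n$ bets that contains a negative bet has value at most $U$ of its current state.

*Step 2: the all-positive history.* Let $v_{n+1}$ be the value after $n$ positive bets. In Stage 2 the edge is $D(\frac12)/2\ge D_0/2$, so for small $\kappa$
$$v_{n+1}\ge MD_0/4\ge C_1+2C_2+1.$$
For $t\le n$, put $\gamma_t=g_1(\sigma(p(y_t)))$ and $v_t=\gamma_t-\kappa+v_{t+1}$. The lower inequality in Lemma 1 gives $\gamma_t-\kappa\ge U(y_t)-U(y_{t+1})-2\kappa$. Hence
$$v_t\ge v_{n+1}+U(y_t)-U(y_{n+1})-2n\kappa\ge U(y_t)+1. \tag{D.1}$$

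*Step 3: completing the run is strictly optimal.* We show by backward induction that $v_t$ is the value after $t-1$ positive bets. Assume this for $t+1$. A positive bet in period $t$ yields $v_t$.

By Step 1, Lemma 1 and (D.1), the value after a negative bet in period $t$ is at most $U(y_t)+\gamma_t+\kappa\le v_t-1+\gamma_t+\kappa$. Placing that bet therefore yields at most $v_t-1$. Waiting yields at most
$$\frac{1+\gamma_t}2(v_t-\gamma_t+\kappa)+\frac{1-\gamma_t}2(v_t-1+\gamma_t+\kappa)=v_t+\kappa-\gamma_t^2-\frac{1-\gamma_t}2\le v_t+\kappa-\frac7{16}.$$
For $\kappa<7/16$, the positive bet is the only optimal action. This proves (T2:1).

*Step 4: regret.* Fix a best response and any horizon. By Lemma 1, Stage 1 contributes at most $U(0)+n\kappa$ to $\bar\Delta$. Stage 2 contributes at most $M$. In Stage 3 the continuation strategy is non-losing, so by (P1:2) it contributes at most $2\tilde U(y^*)\le2C_1$. Lemma 2 with $\lambda=1-\kappa$ now gives
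$$\bar\Delta(T)\le U(0)+C_2+M+2C_1\le\frac K{2\kappa}+\frac14\log\frac1\kappa+C .$$
This proves (T2:2), because
$$\Big(1-\frac c2\Big)\Big(\frac K{2\kappa}+\frac14\log\frac1\kappa\Big)=\frac Kc+\frac14\log\frac1c+O(1). \tag{D.2}$$

*Step 5: other strategies.* Both drift policies have $(1-\kappa)$-certificates. Applying (P1:1) after period $n+M$ shows that $\bar V(T)+\kappa L(T)$ is bounded above, uniformly in $T$ and $\xi$. For a non-losing strategy, this gives $L(\infty)<\infty$ and then $\sup_T\Delta(T)<\infty$. It also gives $g_1(s_t)\to0$ almost surely, and hence $\mathfrak d_t\to0$. This proves (T2:3). ∎

## Appendix E: On the Lower Bound of Regret (Theorem 3)

After enlarging $C$, it suffices to treat small $\kappa$. We first fix a large constant $B$ and then take $\kappa$ small. In Step 3, the constants $C$ do not depend on $B$.

*Step 1: the strategies.* Draw $i$ uniformly from $\{0,1\}$. We define strategies for the two types recursively, together with the posterior $b_t$ of $H_1$ given the public history under those strategies. Given that history, the line carries no further information about $i$, even if it is randomized. Let $x_t=\min\{b_t,1-b_t\}$ and $\tau=\inf\{t:x_t\le4B\kappa\}$. From period $\tau$ on, both types wait.

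Before $\tau$, write $b,x,s$ for $b_t,x_t,s_t$. There are three cases.

- (a) If $|G(b,s)|\ge2\kappa$, both types bet $\operatorname{sign}G(b,s)$.
- (b) If $|G(b,s)|<2\kappa$ and $x>\sqrt\kappa/3$, let $\delta=2\kappa/(g_1(s)-g_0(s))$. Type 1 places a random bet with mean $\delta/b$, and type 0 places one with mean $-\delta/(1-b)$. These means lie in $[-1,1]$ because $\delta=O(\kappa)$.
- (c) If $|G(b,s)|<2\kappa$ and $x\le\sqrt\kappa/3$, let $j$ be the hypothesis with posterior $1-x$. Type $j$ waits, and the other type places a random bet with mean $-g_j(s)$.

If the bet has conditional mean $\beta_i$ under $H_i$, Bayes' rule gives
$$b_{t+1}-b=\frac{b(1-b)(\beta_1-\beta_0)\,d_t}{1+(b\beta_1+(1-b)\beta_0)\,d_t}. \tag{E.1}$$
Let $r_t$ be the informed bettor's barred profit in period $t$, averaged over $i$ and the bet, given the public history and $s_t$.

*Step 2: a concave potential.* Put $\varepsilon(u)=u+\kappa/u$. For small $\kappa$ we have $B\varepsilon(u)\le\frac12$ on $[4B\kappa,\sqrt\kappa/3]$. Define a nonnegative function $\omega$ with $\omega(u)=\omega(1-u)$ by
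$$\omega(u)=\begin{cases}0,&0\le u<4B\kappa,\\[2pt] \dfrac{1-B\varepsilon(u)}{2u^2},&4B\kappa\le u\le\sqrt\kappa/4,\\[8pt] \dfrac{(1-B\kappa)D(u)^2}{2\kappa},&\sqrt\kappa/4<u\le\frac12 .\end{cases}$$
Let $\Phi$ be the function with Lipschitz derivative such that $\Phi''=-\omega$ almost everywhere and $\Phi(0)=\Phi(1)=0$. By symmetry $\Phi'(\frac12)=0$, so
$$\Phi(\tfrac12)=\int_0^{1/2}u\,\omega(u)\,du=\frac K{2\kappa}+\frac14\log\frac1\kappa+O(1). \tag{E.2}$$
Also $\Phi'(0)=\int_0^{1/2}\omega\le\frac1{8B\kappa}+\frac1\kappa$. By concavity,
$$\Phi(b)\le4B+1\quad\text{whenever }\min\{b,1-b\}\le4B\kappa. \tag{E.3}$$

*Step 3: one-stage analysis.* We claim that there is $r_0>0$, depending on $\kappa$ but not on $t$ or the history, such that for $t<\tau$
$$r_t\ge r_0\qquad\text{and}\qquad r_t\ge\Phi(b_t)-\mathbb E[\Phi(b_{t+1})\mid\text{history},s_t]. \tag{E.4}$$
The posterior is a martingale. If it moves by at most $\theta$, Taylor's formula therefore bounds the expected decrease of $\Phi$ by $\frac12\theta^2\sup_{|u-b|\le\theta}\omega(u)$.

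In case (a), $r_t=|G(b,s)|-\kappa\ge\kappa$, and the posterior does not move.

In case (b), $r_t=\delta(g_1(s)-g_0(s))-\kappa=\kappa$. By (E.1), the posterior moves by $\pm\delta$. For small $\kappa$, the whole step stays in the region $\min\{u,1-u\}>\sqrt\kappa/4$. By (A.1) and the Lipschitz property of $D$, along the step
$$\omega(u)\le(1-B\kappa)(1+C\kappa)\,\frac{(g_1(s)-g_0(s))^2}{2\kappa}.$$
The expected decrease of $\Phi$ is thus at most $\kappa(1-B\kappa)(1+C\kappa)$, which is at most $\kappa$ when $B\ge C$.

In case (c), suppose that $j=1$, the other case being symmetric. Write $\gamma=g_1(s)$ and $\varepsilon=\varepsilon(x)\le1/(2B)$. By (A.1),
$$\gamma=xD(b)(1+O(\varepsilon)),\qquad-g_0(s)=D(b)(1+O(\varepsilon)).$$
For large $B$, this gives $xD_0/2\le\gamma\le3x$. Only type 0 bets, so
$$r_t=x\big(\gamma|g_0(s)|-\kappa\big)=\gamma^2\Big(\frac{x|g_0(s)|}{\gamma}-\frac{x\kappa}{\gamma^2}\Big)\ge\gamma^2(1-C\varepsilon). \tag{E.5}$$
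For large $B$, this is at least $\gamma^2/2\ge2(B\kappa D_0)^2$.

By (E.1) with $\beta_1=\gamma$ and $\beta_0=-\gamma$, the posterior moves by at most $\theta=2x\gamma/(1-\gamma)=O(x^2)$. For $|u-x|\le\theta$ we have $u=x(1+O(x))$ and $\varepsilon(u)\ge\varepsilon/2$. It follows that
$$\omega(u)\le\frac{(1-B\varepsilon/2)(1+C\varepsilon)}{2x^2}.$$
For $u\le\sqrt\kappa/4$, this is immediate from the definition of $\omega$. For $u>\sqrt\kappa/4$, it holds because $\omega(u)\le2/\kappa\le\frac49\cdot\frac1{2x^2}$ and $1-B\varepsilon/2\ge\frac34$.

By the symmetry of $\omega$, the expected decrease of $\Phi$ is therefore at most $\gamma^2(1-B\varepsilon/2)(1+C\varepsilon)$. For large $B$, this is at most the right-hand side of (E.5). This proves (E.4).

*Step 4: total profit.* Let $P_T=\frac12(\bar V_0(T)+\bar V_1(T))$ under these strategies. Summing (E.4) gives
$$P_T\ge r_0\,\mathbb E\min\{T,\tau-1\},\qquad P_T\ge\Phi(\tfrac12)-\mathbb E\,\Phi(b_{\min\{T+1,\tau\}}).$$
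If $\mathbb E\tau=\infty$, then $P_T\to\infty$. Otherwise, bounded convergence and (E.3) give $\liminf_TP_T\ge\Phi(\frac12)-4B-1$.

In either case, $P_{T_0}\ge\Phi(\frac12)-4B-2$ for some finite $T_0$. One of the two types earns at least this amount by following his strategy through period $T_0$ and waiting thereafter. Equations (E.2) and (D.2) now give (T3:1).

*Step 5: regret.* Take the type found in Step 4, and recall from (2.2) that $\Delta\ge V$. If his supremum of $\liminf_TV(T)$ is finite, every best response earns at least the amount in (T3:1), and (T3:2) follows. Otherwise his best responses maximize long-run average profit. If that maximum is positive, then $R(\pi)=\infty$. If it is zero, the strategy in (T3:1) is itself a best response, and (T3:2) follows again. ∎

## Appendix F: Analysis Beyond Two Hypotheses (Theorem 4)

Call a continuous function $\varphi:\mathcal S\to[-1,1]$ a *test* if $\varphi(s_L)\ge0\ge\varphi(s_H)$. Take countably many tests $\varphi_j$, positive weights $w_{j,1}=\mu_j$ summing to one, and $\eta\le\frac12$. In period $t$, quote the smallest root $s_t$ of the continuous function $\sum_jw_{j,t}\varphi_j$, and update
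$$w_{j,t+1}=w_{j,t}\big(1+\eta\varphi_j(s_t)d_t\big).$$
The root exists by the intermediate value theorem. The weights stay positive and continue to sum to one. From $w_{j,T+1}\le1$ and $\log(1+u)\ge u-u^2$, we get
$$\sum_{t\le T}\big[\varphi_j(s_t)d_t-\eta\varphi_j(s_t)^2\big]\le\eta^{-1}\log(1/\mu_j). \tag{F.1}$$

**Proof of (T4:1).** Use $\varphi_j=1-2F_j$ and $\eta=\kappa/2$. As in (3.3), $-\eta^{-1}\log w_{j,t}$ is a $\frac12$-certificate under $F_j$. The proof of (P1:2) uses neither Assumption 1 nor the number of hypotheses, so it gives the stated bound. ∎

**Proof of (T4:2).** We use $\eta=\kappa/8$ and proceed in three steps.

*Step 1: the tests.* Let $P$ be a polynomial with rational coefficients, let $\varepsilon$ and $\nu$ be positive rationals, and let $z\in\mathcal S$. Define $\varphi_{P,\varepsilon,\nu,z}(s)$ by projecting $\nu(z-s)$ onto $[P(s)-\varepsilon,P(s)+\varepsilon]$, and then projecting the result onto $[-1,1]$.

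Fix positive summable weights on the triples $(P,\varepsilon,\nu)$. For each $k\ge0$, let $z$ range over the $2^k+1$ equally spaced points of $\mathcal S$, and multiply the weight of the triple by $4^{-k}$. The total weight is finite. Discard the functions that are not tests, and normalize. The resulting policy depends only on $c$ and $\mathcal S$.

*Step 2: approximating $g=1-2F$.* Choose a rational $\nu$ close to $2F'(m)$, so that $|\nu(m-s)-g(s)|\le|g(s)|/4$ in a neighborhood of $m$. By monotonicity, $|g|$ is at least some $\underline g>0$ outside that neighborhood. Choose a rational $\varepsilon$ with $0<\varepsilon\le\min\{\kappa,\underline g\}/8$, and choose $P$ with $|P-g|\le\varepsilon$ on $\mathcal S$.

Both projection intervals then contain $g(s)$. So $\varphi_z(s):=\varphi_{P,\varepsilon,\nu,z}(s)$ lies between $\nu(z-s)$ and $g(s)$, and within $2\varepsilon$ of $g(s)$. In particular, every $\varphi_z$ is a test, and
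$$|\varphi_m-g|\le\tfrac14\min\{\kappa,|g|\},\qquad|\varphi_z-\varphi_m|\le\nu|z-m|. \tag{F.2}$$

*Step 3: regret.* Given $T$, take $k=\lceil\log_2T\rceil$ and a grid point $z$ within $(s_H-s_L)/T$ of $m$. The weight $\mu$ of $\varphi_z$ satisfies $\log(1/\mu)\le2\log T+C_F$. The map $u\mapsto ud_t-\eta u^2$ is $2$-Lipschitz on $[-1,1]$. So (F.1) and (F.2) give, after enlarging $C_F$,
$$\sum_{t\le T}\big[\varphi_m(s_t)d_t-\eta\varphi_m(s_t)^2\big]\le\frac{16}\kappa\log T+C_F .$$
When the informed bettor bets, (F.2) shows that the summand is at least $g(s_t)d_t-\kappa/2$. When he waits, its conditional mean is
$$\varphi_mg-\eta\varphi_m^2\ge\tfrac34g^2-\tfrac18\cdot\tfrac{25}{16}g^2\ge\tfrac12g^2 .$$
By (2.1), the expectation of the sum is therefore at least $\frac12(\bar\Delta(T)+\bar V(T))$. Multiplying by $2(1-c/2)$ and using $(1-c/2)/\kappa\le2/c$ completes the proof. ∎
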